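# Your Adversary Can Teach You Your Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization protects a policy against errors in the reward, but each regularizer protects against its own set of errors, and an agent rarely knows which set is the right one. We show that it does not need to know. We give one algorithm that comes within $\varepsilon$ of the return guaranteed by the best of *all* $f$-divergence regularizers of the occupancy measure, at its best strength, using $O(\varepsilon^{-3}\log(\Lambda/\varepsilon))$ noisy observations of the true reward. Here $\Lambda$ bounds the KL divergence of the competing policy from the reference. There is no other dependence on the size of the problem. The errors need only be bounded, they may be chosen by an adaptive adversary, and the result extends to errors in the dynamics. For large $\Lambda$ we prove a matching lower bound. We also show that two natural alternatives are far more expensive: a grid search needs $\Lambda^{\Omega(1/\varepsilon)}$ candidates, and matching the best per-state divergence needs $\exp(\Omega(\varepsilon^{-1/2}))$ observations.

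## 1 Introduction

An agent that optimizes a learned reward tends to find the places where that reward is wrong (Gao et al., 2023). The usual defense is a penalty for leaving a reference policy. Convex duality explains the defense: the regularized objective is the value of a game against an adversary who perturbs the reward (Ortega & Lee, 2014; Husain et al., 2021; Derman et al., 2021; Eysenbach & Levine, 2022). Brekelmans et al. (2022) work out this adversary for every $\alpha$-divergence. If $r$ is the agent's reward, $r-\Delta r$ the true reward, and $\mu$ the occupancy measure of a policy, then a regularizer $\Omega$ with conjugate $\Omega^*$ gives the *certificate*

$$
\langle \mu, r-\Delta r\rangle \;\ge\; \langle \mu,r\rangle-\Omega(\mu)-\Omega^*(\Delta r). \tag{1}
$$

In particular, the regularized objective is a lower bound on the true return whenever $\Delta r$ lies in the robust set $\{\Omega^*\le0\}$.

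Brekelmans et al. propose this as a way to turn uncertainty about the reward into a regularizer. To do so one has to pick $\Omega$, and the choice matters. KL regularization can fail under heavy-tailed errors (Kwa et al., 2024), while $\chi^2$ regularization suits errors of small variance (Huang et al., 2025; Laidlaw et al., 2025). The right choice depends on the whole tail of $\Delta r$ under the reference, down to events so rare that they are never sampled.

In this work we show that the best certificate can be attained without identifying it. Our agent observes one noisy value of the true reward, a *label*, in each of $T$ rounds. It produces a policy $\bar\mu$ that satisfies, with high probability,

$$
\langle \bar\mu, r-\Delta r\rangle \;\ge\; \sup_{f}\ \max_{\mu}\Big[\langle \mu,r\rangle-\Omega_f(\mu)-\Omega_f^*(\Delta r)\Big]-O\!\left(\Big(\frac{\log(\Lambda T)}{T}\Big)^{1/3}\right). \tag{2}
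$$

The supremum is over all $f$-divergences to a reference $\mu_0$, at all strengths. One may take $\Lambda=\log(1/\min\mu_0)$, so for a uniform reference on $n$ state-action pairs the number of labels grows as $\log\log n$. Merely estimating the supremum in (2) can take $\Omega(n)$ labels.

Our contributions are the following.

- We give an algorithm that learns its regularizer and achieves (2), even if the adversary changes $\Delta r$ after seeing each policy (Theorem 1). It also matches any finite list of other regularizers, such as per-state $\alpha$-divergences, each at its best strength.
- We extend the guarantee to errors in the transition model, with no rectangularity assumption (Corollary 2).
- We prove that the number of labels is optimal up to a constant factor when $\Lambda\ge\varepsilon^{-2}$ (Theorem 2).
- We prove that a list of policies or regularizers fixed in advance must have size $\Lambda^{\Omega(1/\varepsilon)}$ to achieve the same guarantee (Theorem 3).
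- We separate occupancy regularization from per-state policy regularization. For the latter, the analogue of (2) needs exponentially many labels (Theorem 4).

| | Regularizer | What must be known about the error |
|---|---|---|
| Taylor (2016) | density cap | mean of a nonnegative cost |
| Derman et al. (2021) | derived from the robust set | a rectangular set containing it |
| Brekelmans et al. (2022) | given $\alpha$-divergence | membership in its robust set |
| Huang et al. (2025), Laidlaw et al. (2025) | $\chi^2$ | a second-moment or correlation bound |
| This work | learned from labels | its range |

*Table 1: What each guarantee asks the agent to know.*

## 2 Preliminaries

**Notation.** $\mathcal X$ is a finite set of state-action pairs; action sets may depend on the state. We write $\langle\mu,g\rangle=\sum_x\mu(x)g(x)$, and logarithms are natural.

### 2.1 MDPs and Occupancy Measures

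The agent knows an MDP with transitions $P$, initial distribution $\nu_0$, discount $\gamma$ and reward $r\in[0,1]^{\mathcal X}$. A policy has occupancy measure $\mu(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr[(s_t,a_t)=x]$ and return $\langle\mu,r\rangle$. Occupancy measures form a polytope $\mathcal M$ of probability distributions, and each $\mu\in\mathcal M$ is realized by the stationary policy $\pi(a|s)\propto\mu(s,a)$ (Puterman, 1994).

The true reward is $r-\Delta r$ for an unknown *error* $\Delta r$.

### 2.2 Regularizers and Their Conjugates

Fix a positive reference distribution $\mu_0$ on $\mathcal X$, and write $w=\mu/\mu_0$. For a closed proper convex function $f$ on $[0,\infty)$, let $f^*(y)=\sup_{x\ge0}(xy-f(x))$ and

$$
\Omega_f(\mu)=\mathbb E_{\mu_0}f(w),\qquad \Omega_f^*(\Delta r)=\mathbb E_{\mu_0}f^*(\Delta r).
$$

Then (1) is the Fenchel–Young inequality. The regularization strength and any affine terms are absorbed into $f$.

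For any other closed proper convex $\Omega$ on $\mathcal M$, we display the strength $1/\beta$ and put

$$
\Omega^*_\beta(\Delta r)=\max_{\mu\in\mathcal M}\ \langle\mu,\Delta r\rangle-\tfrac1\beta\Omega(\mu).
$$

Its certificates are the numbers $\langle\mu,r\rangle-\frac1\beta\Omega(\mu)-\Omega_\beta^*(\Delta r)$. The main example is the per-state *policy regularizer*

$$
\Omega^{\rm pol}_f(\mu)=\sum_s\mu(s)\,\mathbb E_{a\sim\pi_0(\cdot|s)}f\!\left(\frac{\pi(a|s)}{\pi_0(a|s)}\right).
$$

### 2.3 Labels

Fix $B\ge1$. In each round $t=1,\dots,T$:

1. The agent chooses $\mu_t\in\mathcal M$.
2. The adversary, knowing the history and $\mu_t$, chooses $\Delta r_t\in[-B,B]^{\mathcal X}$.
3. A pair $x_t\sim\mu_t$ is drawn. The agent sees $x_t$ and a label $Y_t\in[-B,B]$ with conditional mean $\Delta r_t(x_t)$.

For a fixed true reward with noisy values in $[0,1]$, the label is $r(x_t)$ minus the observed reward, and $B=1$. We count labels and do not charge for planning in the known MDP.

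## 3 Playing Against an Unknown Adversary

We first identify the best certificate, and then give an algorithm that attains it.

### 3.1 The Best Certificate

For $g\in\mathbb R^{\mathcal X}$, sort $\mathcal X$ by decreasing $g$ and give each $x$ a subinterval of $(0,1)$ of length $\mu_0(x)$, in that order. Let $g^\downarrow$ be the resulting nonincreasing step function. Define the *exposure* of $\mu$ to $\Delta r$, and the corresponding optimal value, by

$$
\mathcal E(\mu,\Delta r)=\int_0^1w^\downarrow(u)\,\Delta r^\downarrow(u)\,du,\qquad
\mathrm{OPT}(\Delta r)=\max_{\mu\in\mathcal M}\ \langle\mu,r\rangle-\mathcal E(\mu,\Delta r).
$$

The exposure is the loss incurred when the largest errors fall on the pairs that the policy upweights most.

**Proposition 1.**

*(a) $\mathcal E(\mu,\Delta r)=\min_f\,[\Omega_f(\mu)+\Omega_f^*(\Delta r)]$. Hence $\mathrm{OPT}(\Delta r)$ is the supremum in (2).*

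*(b) There is an error $\Delta'$ with $\Omega_f^*(\Delta')\le\Omega_f^*(\Delta r)$ for every $f$, such that $\max_{\mu\in\mathcal M}\langle\mu,r-\Delta'\rangle=\mathrm{OPT}(\Delta r)$.*

This is classical rearrangement duality, and App. A gives a proof. By (b), some error lies in every robust set that contains $\Delta r$ and allows no policy to earn more than $\mathrm{OPT}$. So no argument based on these robust sets can promise more.

### 3.2 Learning the Regularizer

**Ladders.** A *ladder* is an increasing sequence of nonempty closed convex sets of distributions on $\mathcal X$, called *rungs*. Whatever the error is, its worst-case mean over a rung increases along the ladder. This monotonicity is the only structure we use.

Fix $\Lambda\ge1$. The *density ladder* has the rungs

$$
\{q:\ q\le M\mu_0\},\qquad M=e^{i/T}\ \ \big(i=0,1,\dots,\lceil T^2(\Lambda+1)\rceil\big)\quad\text{and}\quad M=\infty .
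$$

The user may also supply $J-1\ge0$ closed proper convex regularizers. Each such $\Omega$ contributes a ladder with the rungs

$$
\{\mu\in\mathcal M:\Omega(\mu)\le\omega_i\},\qquad \omega_i=\min\{\Omega(\mu):\mu\in\mathcal M,\ \langle\mu,r\rangle\ge i/T\},
$$

for those $i\in\{0,\dots,T\}$ with $\omega_i<\infty$. List all rungs as $C_1,\dots,C_L$, one ladder after another and each in increasing order. Then $L\le5J\Lambda T^2$.

**Splittings.** A *splitting* of $\mu\in\mathcal M$ is a representation $\mu=\sum_k\lambda(k)q_k$, where $q_k\in C_k$ and $\lambda$ is a probability vector. In the variables $\lambda(k)q_k$, the splittings of all $\mu\in\mathcal M$ form a compact convex set.

**Algorithm.** For a confidence level $\delta\in(0,1)$, set

$$
\iota=\log\frac{10J\Lambda T^2}{\delta},\qquad \rho=\Big(\frac{J\iota}{T}\Big)^{1/3},\qquad h=\frac\rho J,\qquad \eta=h\rho .
$$

In round $t$, do the following.

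1. *Plan.* Choose $\mu_t\in\mathcal M$ to maximize $\langle\mu,r\rangle-\Omega_t(\mu)$, where
$$
\Omega_t(\mu)=\frac{2B}{t}\min_{\text{splittings of }\mu}\Big[\Big\langle\lambda,\sum_{i<t}\hat\ell_i\Big\rangle+\frac1\eta\mathrm{KL}(\lambda\,\|\,\mathrm{uniform})\Big]. \tag{3}
$$
Let $\mu_t=\sum_k\lambda_t(k)q_{t,k}$ be a minimizing splitting.

2. *Attribute the label to a rung.* Divide $(0,1]$ into consecutive intervals $I_1,\dots,I_L$ of lengths $\lambda_t(1),\dots,\lambda_t(L)$. After seeing $(x_t,Y_t)$, draw $k_t=k$ with probability $\lambda_t(k)q_{t,k}(x_t)/\mu_t(x_t)$. Then draw $U_t$ uniformly from $I_{k_t}$.

3. *Charge the rungs just above it.* With $Z_t=(Y_t+B)/(2B)$, put
$$
\hat\ell_t(k)=Z_t\,\frac{|I_k\cap(U_t,U_t+h]|}{h\,\lambda_t(k)} \tag{4}
$$
if $k$ is on the same ladder as $k_t$ and $\lambda_t(k)>0$. Otherwise put $\hat\ell_t(k)=0$.

Step 1 is ordinary regularized planning with a convex regularizer. When $J=1$ it maximizes a linear function plus an entropy, under $O(L|\mathcal X|)$ linear constraints.

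Step 3 is the main idea. A label is evidence of error on its own rung, and therefore on every higher rung. Passing the charge upward thus never overestimates a rung's worst case in expectation. The window has width $h$ *in the agent's own mixing weights*. This bounds the variance by $1/h$ however many rungs there are, and only $O(h)$ of the charge is lost at the top of each ladder.

### 3.3 One Algorithm Matches Every Regularizer

**Theorem 1.** *Against any adversary, with probability at least $1-\delta$, the average true return $\bar R=\frac1T\sum_t\langle\mu_t,r-\Delta r_t\rangle$ satisfies both of the following.*

*(a) For all $\mu\in\mathcal M$ with $\mathrm{KL}(\mu\|\mu_0)\le\Lambda$,*
$$
\bar R\ \ge\ \langle\mu,r\rangle-\frac1T\sum_t\mathcal E(\mu,\Delta r_t)-14B\rho .
$$

*(b) For every supplied regularizer $\Omega$, every $\beta>0$ and every $\mu\in\mathcal M$,*
$$
\bar R\ \ge\ \langle\mu,r\rangle-\frac1\beta\Omega(\mu)-\frac1T\sum_t\Omega^*_\beta(\Delta r_t)-14B\rho .
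$$

The proof is in App. B. The restriction in (a) is vacuous once $\Lambda\ge\log(1/\min\mu_0)$.

Suppose the adversary stays in the robust set of some $f$ that the agent does not know. By Proposition 1, $\mathcal E(\mu,\Delta r_t)\le\Omega_f(\mu)$. So the agent earns the optimal $f$-regularized value, up to $14B\rho$, and it does so for all $f$ at once.

For a fixed error, the return is linear in $\mu$ and we can average the iterates.

**Corollary 1.** *Let $\Delta r$ be fixed, $B=J=1$ and $\Lambda\ge\max\{1,\log(1/\min\mu_0)\}$. For $\varepsilon\le1/2$, after*
$$
T=O\!\left(\varepsilon^{-3}\log\frac{\Lambda}{\varepsilon\delta}\right)
$$
*labels, the stationary policy with occupancy $\bar\mu=\frac1T\sum_t\mu_t$ has true return at least $\mathrm{OPT}(\Delta r)-\varepsilon$, with probability at least $1-\delta$.*

Hölder's inequality turns this into a comparison of true returns. Simultaneously for all $\mu\in\mathcal M$ and all conjugate exponents $p,q\in[1,\infty]$,

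$$
\langle\bar\mu,r-\Delta r\rangle\ \ge\ \langle\mu,r-\Delta r\rangle-2\,\|\mu/\mu_0\|_{L^q(\mu_0)}\|\Delta r\|_{L^p(\mu_0)}-\varepsilon .
$$

The case $p=2$ has the form of the guarantees known for $\chi^2$ regularization. Here neither $p$ nor the size of the error is an input.

### 3.4 Errors in the Dynamics

Theorem 1 lets the error depend on the current policy, and this covers errors in the transitions. Suppose the real environment has the same $\nu_0$ and $\gamma$, but has transitions $P'$ and rewards in $[0,1]$ with means $r'$. Define

$$
e(x)=r(x)-r'(x)+\frac{\gamma}{1-\gamma}\,\mathrm{TV}\big(P(\cdot|x),P'(\cdot|x)\big).
$$

**Corollary 2.** *Suppose the real environment can be started from any state. Run the algorithm with $J=1$ and $B=1/(1-\gamma)$, forming each label from two real rollouts of expected length $1/(1-\gamma)$. With probability at least $1-\delta$, the average real return of its policies is at least*
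$$
\max_{\mu\in\mathcal M:\ \mathrm{KL}(\mu\|\mu_0)\le\Lambda}\big[\langle\mu,r\rangle-\mathcal E(\mu,e)\big]-\frac{14\rho}{1-\gamma}.
$$

App. C gives the labels and the proof. Only the distribution of $e$ under $\mu_0$ enters the bound, so the model may be entirely wrong on a rare set of pairs.

## 4 Lower Bounds

In this section the error is fixed and the true rewards lie in $[0,1]$. We give the learner more power than in Sec. 2.3. It may query any pair, adaptively, and receives a Bernoulli sample of the true reward. It then outputs any policy. Throughout, $c>0$ is a universal constant and $\varepsilon$ is smaller than a universal constant.

### 4.1 Attaining a Certificate versus Estimating It

Take one state with $n$ actions and uniform $\mu_0$. Let $r=1$ on the first action and $r=1/2$ elsewhere. If $\Delta r=0$, then $\mathrm{OPT}=1$. If instead $\Delta r=1/2$ on one hidden other action, the exposure is $\frac12\max_a\mu(a)$ and $\mathrm{OPT}=1/2$. Estimating $\mathrm{OPT}$ therefore takes $\Omega(n)$ labels.

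Attaining it to constant accuracy takes only $O(\log\log n)$ labels, by Corollary 1. In general MDPs this remaining dependence cannot be removed, and neither can the exponent $3$.

**Theorem 2.** *For every $\Lambda\ge\varepsilon^{-2}$ there is an MDP, with a reference policy whose occupancy satisfies $\log(1/\min\mu_0)\le\Lambda$, for which the following holds. Any learner that attains true return $\mathrm{OPT}(\Delta r)-\varepsilon$ with probability $3/4$ for every $\Delta r$ needs at least $c\,\varepsilon^{-3}\log\Lambda$ labels.*

The optimal number of labels in this range is thus $\Theta(\varepsilon^{-3}\log\Lambda)$. The instance in App. D forces about $1/\varepsilon$ separate noisy binary searches over levels of rarity, each costing $\varepsilon^{-2}\log\Lambda$ labels.

### 4.2 Grid Search

A common procedure is to train a grid of regularized policies and keep the one that validates best. Even with perfect validation, the grid has to be very large.

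**Theorem 3.** *For every $\Lambda\ge\varepsilon^{-3}$ there is an MDP, with a reference policy satisfying $\log(1/\min\mu_0)\le\Lambda$, for which the following hold.*

*(a) For every set of fewer than $\Lambda^{c/\varepsilon}$ policies, there is an error under which all of them have true return below $\mathrm{OPT}-\varepsilon$.*

*(b) For every list of fewer than $\Lambda^{c/\varepsilon}$ closed proper convex regularizers, there is an error under which all their certificates, at all strengths, are below $\mathrm{OPT}-\varepsilon$.*

The proof is in App. D. The regularizers in (b) may be designed with full knowledge of the MDP and of $r$. In particular, no single regularizer with a tunable strength has the best certificate for every error.

### 4.3 Policy versus Occupancy Regularization

Theorem 1 covers all occupancy divergences but only finitely many policy regularizers. Some restriction of this kind is necessary.

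Call $f$ *valid* for $\Delta r$ if $\mathbb E_{a\sim\pi_0(\cdot|s)}f^*(\Delta r(s,a))\le0$ in every state $s$. This is the per-state form of the robust set, and it implies $\langle\mu,r-\Delta r\rangle\ge\langle\mu,r\rangle-\Omega_f^{\rm pol}(\mu)$.

**Theorem 4.** *There is an MDP with uniform $\pi_0$ and $1-\gamma=\Theta(\varepsilon)$ for which the following holds. Any learner that, for every $\Delta r$, attains true return*
$$
\sup_{f\ \mathrm{valid}}\ \max_{\mu\in\mathcal M}\big[\langle\mu,r\rangle-\Omega^{\rm pol}_f(\mu)\big]-\varepsilon
$$
*with probability $3/4$ needs at least $\exp(c/\sqrt\varepsilon)$ labels.*

The proof is in App. E. The two kinds of regularizer have parallel dual descriptions, but only for occupancy divergences can the best guarantee be attained with polynomially many labels.

## 5 Discussion

### 5.1 Comparison with Fixed Regularizers

Earlier work passes between a *given* regularizer and a *given* adversary. Husain et al. (2021) and Brekelmans et al. (2022) start from the regularizer. Derman et al. (2021), Gadot et al. (2024) and Liu et al. (2026) start from the uncertainty set. Moskovitz et al. (2024) and Khalaf et al. (2025) use true-reward feedback to tune a few parameters of a fixed scheme. We know of no earlier result that competes with all divergences at once using a number of labels essentially independent of the state space.

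Theorem 3 is related to lower bounds on portfolios of solutions for ordered norms (Gupta et al., 2025), which concern multiplicative approximation.

### 5.2 Related Algorithms

A rung of the density ladder is the constraint set of a quantilizer (Taylor, 2016). The slicing in Lemma 2 is the layer-cake decomposition behind spectral risk measures (Kusuoka, 2001) and slice sampling (Neal, 2003). Entropic online learning over a polytope is standard (Zimin & Neu, 2013; Audibert et al., 2014), as are optimistically biased loss estimates (Neu, 2015). The new steps are the reduction to ladders and the estimator (4).

The lower bound of Theorem 2 combines the $T^{2/3}$ phenomenon of posted pricing (Kleinberg & Leighton, 2003) with noisy binary search (Karp & Kleinberg, 2007). Corollary 2 rests on the simulation lemma (Kearns & Singh, 2002).

### 5.3 Limitations

Our results concern labels. Step 1 is assumed to be solved exactly, and its size grows with $|\mathcal X|$. Labels must be available on the agent's own trajectories. We do not determine the optimal rate when $\Lambda$ is small compared with $1/\varepsilon$. Corollary 2 needs resets, and it matches the simulation-lemma certificate, which can be below the exact robust value for the dynamics.

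## 6 Conclusion

Duality assigns an adversary to each regularizer, but it does not say which adversary an agent faces. We have shown that a small amount of feedback makes this knowledge unnecessary. For large $\Lambda$, $\Theta(\varepsilon^{-3}\log\Lambda)$ labels are necessary and sufficient to match every divergence penalty on the occupancy measure. A fixed grid of regularizers cannot do this at comparable size, and no learner can do it for all per-state penalties with polynomially many labels.

## References

- Audibert, Bubeck, Lugosi (2014). Regret in online combinatorial optimization. *Math. Oper. Res.*
- Brekelmans, Genewein, Grau-Moya, Delétang, Kunesch, Legg, Ortega (2022). Your policy regularizer is secretly an adversary. *TMLR*.
- Derman, Geist, Mannor (2021). Twice regularized MDPs and the equivalence between robustness and regularization. *NeurIPS*.
- Eysenbach, Levine (2022). Maximum entropy RL (provably) solves some robust RL problems. *ICLR*.
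- Gadot, Derman, Kumar, Elfatihi, Levy, Mannor (2024). Solving non-rectangular reward-robust MDPs via frequency regularization. *AAAI*.
- Gao, Schulman, Hilton (2023). Scaling laws for reward model overoptimization. *ICML*.
- Gupta, Moondra, Singh (2025). Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. *SODA*.
- Huang, Zhan, Xie, Lee, Sun, Krishnamurthy, Foster (2025). Correcting the mythos of KL-regularization. *ICLR*.
- Husain, Ciosek, Tomioka (2021). Regularized policies are reward robust. *AISTATS*.
- Karp, Kleinberg (2007). Noisy binary search and its applications. *SODA*.
- Kearns, Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*.
- Khalaf, Verdun, Oesterling, Lakkaraju, Calmon (2025). Inference-time reward hacking in large language models. *NeurIPS*.
- Kleinberg, Leighton (2003). The value of knowing a demand curve. *FOCS*.
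- Kusuoka (2001). On law invariant coherent risk measures. *Adv. Math. Econ.*
- Kwa, Thomas, Garriga-Alonso (2024). Catastrophic Goodhart. *NeurIPS*.
- Laidlaw, Singhal, Dragan (2025). Correlated proxies: a new definition and improved mitigation for reward hacking. *ICLR*.
- Liu, Sun, Zheng (2026). Robust optimization for mitigating reward hacking with correlated proxies. arXiv:2604.12086.
- Moskovitz et al. (2024). Confronting reward model overoptimization with constrained RLHF. *ICLR*.
- Neal (2003). Slice sampling. *Ann. Statist.*
- Neu (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
- Ortega, Lee (2014). An adversarial interpretation of information-theoretic bounded rationality. *AAAI*.
- Puterman (1994). *Markov Decision Processes*. Wiley.
- Taylor (2016). Quantilizers: a safer alternative to maximizers for limited optimization. *AAAI Workshop on AI, Ethics, and Society*.
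- Zimin, Neu (2013). Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*.

# Appendix

We twice use the following consequence of the data-processing inequality. For distributions $\mathbb P,\mathbb Q$ and an event $A$,

$$
\mathbb P(A)\log\frac1{\mathbb Q(A)}\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log2. \tag{5}
$$

## A Proof of Proposition 1: The Best Certificate

**(a)** Integrating $w^\downarrow\Delta r^\downarrow\le f(w^\downarrow)+f^*(\Delta r^\downarrow)$ gives $\mathcal E\le\Omega_f+\Omega_f^*$ for every $f$. For equality, define

$$
\varphi(y)=\max\big(\{\min\Delta r\}\cup\{\Delta r^\downarrow(u):w^\downarrow(u)<y\}\big),\qquad f(x)=\int_0^x\varphi(y)\,dy .
$$

The function $\varphi$ is nondecreasing, so $f$ is convex. Fix $u$. If $y>w^\downarrow(u)$, then $\varphi(y)\ge\Delta r^\downarrow(u)$. If $y\le w^\downarrow(u)$, then every $u'$ with $w^\downarrow(u')<y$ lies to the right of $u$, so $\varphi(y)\le\Delta r^\downarrow(u)$. Hence $x\,\Delta r^\downarrow(u)-f(x)$ is maximized at $x=w^\downarrow(u)$, and Fenchel–Young is tight for every $u$.

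**(b)** Let $\mathcal D$ be the set of $\Delta'$ with $\|\Delta'\|_\infty\le\|\Delta r\|_\infty$ and $\Omega_f^*(\Delta')\le\Omega_f^*(\Delta r)$ for all $f$. This set is convex and compact. By (1) and (a), $\langle\mu,\Delta'\rangle\le\mathcal E(\mu,\Delta r)$ for all $\Delta'\in\mathcal D$.

Let $\Delta_\mu(x)$ be the average of $\Delta r^\downarrow$ over the interval that $x$ occupies in the definition of $w^\downarrow$. Jensen's inequality gives $\Delta_\mu\in\mathcal D$, and

$$
\langle\mu,\Delta_\mu\rangle=\mathcal E(\mu,\Delta r). \tag{6}
$$

Thus $\mathrm{OPT}(\Delta r)=\max_{\mu\in\mathcal M}\min_{\Delta'\in\mathcal D}\langle\mu,r-\Delta'\rangle$. The minimax theorem gives (b). ∎

## B Proof of Theorem 1: Matching Every Regularizer

If $\rho>1$ the theorem is trivial, because $\bar R\ge-B$ and every certificate is at most $1+B$. Assume $\rho\le1$.

### B.1 Competing with Every Splitting

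Let $c_t(k)=\max_{q\in C_k}\langle q,\Delta r_t\rangle$.

**Lemma 1.** *With probability at least $1-\delta$, every $\mu\in\mathcal M$ and every splitting of $\mu$ with weights $\lambda$ satisfy*
$$
\bar R\ \ge\ \langle\mu,r\rangle-\frac1T\sum_t\langle\lambda,c_t\rangle-10B\rho .
$$

*Proof.* Write $z$ for a splitting and put

$$
v(z)=\frac{\langle\mu,r\rangle}{2B},\qquad H(z)=\mathrm{KL}(\lambda\|\mathrm{uniform})\in[0,\log L],\qquad g_t=\frac{c_t+B}{2B}\in[0,1]^L .
$$

The algorithm's splitting $z_t$ maximizes

$$
F_t(z)=t\,v(z)-\sum_{i<t}\langle\lambda,\hat\ell_i\rangle-H(z)/\eta .
$$

Call a rung *usable* if some splitting gives it positive weight. The entropy has infinite slope at zero, so $\lambda_t(k)>0$ for every usable $k$ and every $t$. Other rungs play no role.

Let $\mathbb E_t$ denote expectation given the history, $z_t$ and $\Delta r_t$. By Bayes' rule, $U_t$ is uniform on $(0,1]$, and given $U_t=u\in I_k$ the pair $x_t$ has law $q_{t,k}$.

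*Step 1: properties of the estimator.* Let $b_t$ be the right endpoint of the part of $(0,1]$ occupied by the ladder of $k_t$. From (4),

$$
0\le\hat\ell_t(k)\le\frac1h,\qquad
\langle\lambda_t,\hat\ell_t\rangle=Z_t\min\Big\{1,\frac{b_t-U_t}{h}\Big\}\le1,\qquad
\langle\lambda_t,\hat\ell_t^{\,2}\rangle\le\frac1h. \tag{7}
$$

Each ladder loses at most $\int_0^h(1-s/h)\,ds=h/2$ of expected charge at its right end. Since $Jh=\rho$,

$$
\mathbb E_t\langle\lambda_t,\hat\ell_t\rangle\ge\mathbb E_tZ_t-\rho/2. \tag{8}
$$

For a usable rung $k$, let $S_k$ be the part of $(0,1]$ occupied by its ladder. By Fubini's theorem,

$$
\mathbb E_t\hat\ell_t(k)=\frac1{h\lambda_t(k)}\int_{I_k}\int_{[u-h,u)\cap S_k}\mathbb E_t[Z_t\mid U_t=u']\,du'\,du .
$$

Each $u'$ in the inner integral lies in some $I_{k'}$ with $k'\le k$ on the same ladder. Then $q_{t,k'}\in C_{k'}\subseteq C_k$, so the integrand is at most $g_t(k)$. As $g_t(k)\ge0$, we obtain

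$$
\mathbb E_t\hat\ell_t(k)\le g_t(k). \tag{9}
$$

*Step 2: regret for the estimated losses.* First-order optimality of $z_t$ gives, for every splitting $z$,

$$
F_t(z)\le F_t(z_t)-\mathrm{KL}(\lambda\|\lambda_t)/\eta .
$$

Define $\Phi_t=\max_z\big[t\,v(z)-\sum_{i\le t}\langle\lambda,\hat\ell_i\rangle-H(z)/\eta\big]$. Then $\Phi_0\le0$ and $F_t(z_t)\le\Phi_{t-1}+v(z_t)$. The Gibbs variational formula, the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and (7) give

$$
\begin{aligned}
\Phi_t&=\max_z\big[F_t(z)-\langle\lambda,\hat\ell_t\rangle\big]
\le F_t(z_t)+\frac1\eta\log\big\langle\lambda_t,e^{-\eta\hat\ell_t}\big\rangle\\
&\le\Phi_{t-1}+v(z_t)-\langle\lambda_t,\hat\ell_t\rangle+\frac{\eta}{2h}.
\end{aligned}
$$

Our parameters satisfy $\eta/h=\rho$ and $(\log L)/\eta\le\iota/\eta=T\rho$. Summing over $t$, every splitting satisfies

$$
T\,v(z)-\sum_t\langle\lambda,\hat\ell_t\rangle\le\sum_t\big[v(z_t)-\langle\lambda_t,\hat\ell_t\rangle\big]+\tfrac32T\rho. \tag{10}
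$$

*Step 3: concentration.* We have $\eta\hat\ell_t(k)\le1$, and $\mathbb E_t\hat\ell_t(k)^2\le1/h$ by (7) and (9). Using $e^x\le1+x+x^2$ on $[0,1]$,

$$
\mathbb E_t\,e^{\eta\hat\ell_t(k)}\le\exp\big(\eta g_t(k)+\eta^2/h\big).
$$

Apply Markov's inequality to the resulting supermartingale, and take a union bound over rungs. Outside an event of probability $Le^{-\iota}\le\delta/2$, every usable $k$ satisfies

$$
\sum_t\hat\ell_t(k)\le\sum_tg_t(k)+\frac{\eta T}h+\frac\iota\eta=\sum_tg_t(k)+2T\rho. \tag{11}
$$

By (7), (8) and the Azuma–Hoeffding inequality, outside an event of probability $e^{-2T\rho^2}\le\delta/2$,

$$
\sum_t\langle\lambda_t,\hat\ell_t\rangle\ge\sum_t\mathbb E_tZ_t-\tfrac32T\rho. \tag{12}
$$

Combining (10)–(12),

$$
T\,v(z)-\sum_t\langle\lambda,g_t\rangle\le\sum_t\big[v(z_t)-\mathbb E_tZ_t\big]+5T\rho .
$$

Finally, $\mathbb E_tZ_t=(\langle\mu_t,\Delta r_t\rangle+B)/(2B)$. Multiplying by $2B/T$ proves the lemma. ∎

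### B.2 Splitting a Policy into Slices

For $\Delta r\in[-B,B]^{\mathcal X}$ and $M\in[1,\infty]$, let $c(M)$ be the maximum of $\langle q,\Delta r\rangle$ over distributions $q\le M\mu_0$. Let $M_k$ be the cap of rung $k$ of the density ladder.

**Lemma 2.** *Every $\mu\in\mathcal M$ with $\mathrm{KL}(\mu\|\mu_0)\le\Lambda$ has a splitting on the density ladder such that, for all $\Delta r\in[-B,B]^{\mathcal X}$,*
$$
\sum_k\lambda(k)\,c(M_k)\le\mathcal E(\mu,\Delta r)+4B/T .
$$

*Proof.* For $0\le y<\max w$, let $A_y=\{w>y\}$ and $p_y=\mu_0(A_y)$. Then

$$
\mu=\int p_y\,\mu_0(\cdot\mid A_y)\,dy,\qquad\int p_y\,dy=1,
$$

and the slice $\mu_0(\cdot\mid A_y)$ is at most $\mu_0/p_y$. Filling the largest errors first shows that $c(M)=M\int_0^{1/M}\Delta r^\downarrow$ for finite $M$. Writing $w^\downarrow(u)=\int\mathbf 1\{w^\downarrow(u)>y\}\,dy$, we get

$$
\mathcal E(\mu,\Delta r)=\int p_y\,c(1/p_y)\,dy .
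$$

Assign each slice to the lowest rung with $M_k\ge1/p_y$. Rungs are convex, so this defines a splitting, and it does not depend on $\Delta r$. It remains to bound the cost of rounding.

*Finite rungs.* Here $M_k\le e^{1/T}M$, where $M=1/p_y\ge1$. If $q\le M_k\mu_0$, then $e^{-1/T}q\le M\mu_0$, and we can add mass $1-e^{-1/T}\le1/T$ to obtain a distribution below $M\mu_0$. So $c(M_k)\le c(M)+2B/T$.

*The infinite rung.* Slices assigned to it have $p_y<e^{-T(\Lambda+1)}$. They are all supported in the largest such set $A=A_y$, so their total weight is at most $\mu(A)$. By (5), $\mu(A)\le1/T$. Since $|c|\le B$, they add at most $2B/T$. ∎

### B.3 Conclusion of the Proof

Part (a) follows from Lemmas 1 and 2, because $1/T\le\rho$.

For (b), we may assume $\Omega(\mu)<\infty$. Let $i=\lfloor T\langle\mu,r\rangle\rfloor$, and let $\mu'$ attain $\omega_i$. Then $\langle\mu',r\rangle\ge\langle\mu,r\rangle-1/T$ and $\omega_i\le\Omega(\mu)$. Split $\mu'$ by putting all its weight on the rung $C_k=\{\Omega\le\omega_i\}$. The definition of $\Omega^*_\beta$ gives $c_t(k)\le\omega_i/\beta+\Omega_\beta^*(\Delta r_t)$ for every $\beta>0$. Lemma 1 now gives (b). ∎

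Corollary 1 follows by choosing $T$ so that $14\rho\le\varepsilon$.

## C Proof of Corollary 2: Errors in the Dynamics

Let $\pi_t$ be a stationary policy with occupancy $\mu_t$ in the known MDP. Let $V_t$ and $Q_t$ be its value functions in the real environment, with values in $[0,B]$. Its real return is $(1-\gamma)\langle\nu_0,V_t\rangle$. Define

$$
\Delta r_t=r+\gamma PV_t-Q_t=r-r'+\gamma(P-P')V_t\ \le\ e .
$$

We have $\langle\mu_t,Q_t\rangle=\sum_s\mu_t(s)V_t(s)$. By the flow equations of the known MDP, this equals $(1-\gamma)\langle\nu_0,V_t\rangle+\gamma\langle\mu_t,PV_t\rangle$. Hence $\langle\mu_t,r-\Delta r_t\rangle$ is exactly the real return of $\pi_t$.

To form a label at $x_t$, draw $s'\sim P(\cdot|x_t)$ from the known model. Run two real rollouts of $\pi_t$, one from the state $s'$ and one from the pair $x_t$. Stop each at an independent time that equals $n\ge0$ with probability $(1-\gamma)\gamma^n$. Let $W_1$ and $W_2$ be $B$ times the rewards at those times. They are unbiased for $V_t(s')$ and $Q_t(x_t)$.

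Then $Y_t=r(x_t)+\gamma W_1-W_2$ lies in $[-B,B]$ and has conditional mean $\Delta r_t(x_t)$. Theorem 1(a) applies. The exposure is monotone in the error, so $\mathcal E(\mu,\Delta r_t)\le\mathcal E(\mu,e)$. ∎

## D Proofs of Theorems 2 and 3

### D.1 A Family of Hard Instances

Set

$$
d=\Big\lfloor\frac1{1024\,\varepsilon}\Big\rfloor,\qquad\sigma=\frac1{8d},\qquad m=\lfloor\Lambda^{1/4}\rfloor,
$$

so that $2\varepsilon\le\sigma/64$. A *slot* is a pair $(b,j)\in[2d]\times[m]$, and its *position* is $p=(b-1)m+j$. An instance has $N$ *arms*. Each arm has $\kappa$ *items*, and each item sits in a slot. Put $R=128N\kappa/\sigma$.

The MDP has $\gamma=1/2$. At the initial state the agent picks an arm, with reward zero, and moves to the state of a uniformly random item of that arm. There it may *take* or *skip*. Either action leads to an absorbing state with one action and reward zero. The reference policy picks arms uniformly, and it takes an item in position $p$ with probability $R^{-p}$.

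Errors are indexed by thresholds $\tau\in\{0,\dots,m\}^{2d}$. Taking an item in slot $(b,j)$ has

$$
r=\tfrac12+\sigma(b-1),\qquad\Delta r=\sigma(b-1)+\sigma\mathbf 1\{j>\tau_b\}.
$$

All other rewards and errors are zero. The error lies in $[0,1/4]$ and is nondecreasing in the position.

Call an item *damaged* if $j>\tau_b$. The true reward for taking an item is $\frac12-\sigma$ if it is damaged and $\frac12$ otherwise, so skipping never helps. The second time step has occupancy $1/4$. An arm with a fraction $\phi$ of damaged items therefore returns at most $\frac18-\frac{\sigma\phi}4$.

**Lemma 3.** *If some arm has no damaged items, then $\mathrm{OPT}(\Delta r)\ge\frac18-\frac\sigma{128}$. Moreover, $\log(1/\min\mu_0)\le(2dm+1)\log R$.*

*Proof.* Let $\mu$ pick that arm and always take. Its true return is $1/8$.

Let $x$ be in the support of $\mu$, with position $p$; use $p=0$ for the initial and absorbing pairs. Then $\mu_0(x)\ge R^{-p}/(4N\kappa)$. Every pair with a larger error than $x$ has a larger position, so these pairs have total reference measure at most $R^{-p-1}/4$.

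The average of $\Delta r^\downarrow$ over any interval of length $\mu_0(x)$ is therefore at most $\Delta r(x)+N\kappa/R$. By (6), $\mathcal E(\mu,\Delta r)\le\langle\mu,\Delta r\rangle+\sigma/128$, which proves the first claim. The second follows from $\min\mu_0\ge R^{-2dm}/(4N\kappa)$. ∎

### D.2 Proof of Theorem 2: The Number of Labels

Use the arms $(y,j)\in[d]\times[m]$. Arm $(y,j)$ has a first item in slot $(2y-1,j)$ and a second item in slot $(2y,m+1-j)$. Then $R=2048d^2m$. Since $d\le\Lambda^{1/2}$, Lemma 3 gives $\log(1/\min\mu_0)=O(\Lambda^{3/4}\log\Lambda)$, which is at most $\Lambda$ for small $\varepsilon$.

For $\theta\in[m]^d$, the *null instance* $\theta$ has $\tau_{2y-1}=\theta_y$ and $\tau_{2y}=m-\theta_y$ for all $y$. The first item of $(y,j)$ is damaged exactly when $j>\theta_y$, and the second exactly when $j\le\theta_y$. So every arm has one damaged item.

The *planted instance* $(\theta,y)$ raises $\tau_{2y}$ by one. This repairs the second item of arm $(y,\theta_y)$ and changes nothing else. In that instance, a policy that picks this arm with probability at most $1/2$ returns at most $\frac18-\frac\sigma{16}<\mathrm{OPT}-\varepsilon$.

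Consider a successful learner that uses at most $T$ labels. Let $\mathbb P$ be the joint law of a uniform $\theta$ and the learner's run on the null instance $\theta$. Let $T_y$ count the queries to items of the arms $(y,\cdot)$. Fix $y$ with $\mathbb E_{\mathbb P}T_y\le T/d$.

Let $\mathcal L$ be the set of $j\in[m]$ for which at least one of the following holds:

- the second item of $(y,j)$ is queried more than $2d^2$ times;
- the output policy picks $(y,j)$ with probability above $1/2$.

Then $\mathbb E_{\mathbb P}|\mathcal L|\le1+T/(2d^3)$.

*The list contains $\theta_y$ with probability at least $1/2$.* Fix $\theta$. In the planted instance $(\theta,y)$, the event $\{\theta_y\in\mathcal L\}$ has probability at least $3/4$. This event is determined by the run stopped when query number $2d^2+1$ to the repaired item is requested.

We have $\mathrm{KL}(\mathrm{Ber}(\frac12-\sigma)\|\mathrm{Ber}(\frac12))\le4\sigma^2$. By the chain rule, the KL divergence between the stopped null and planted runs is at most $8d^2\sigma^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Averaging over $\theta$ gives $\mathbb P(\theta_y\in\mathcal L)\ge1/2$.

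*Producing such a list takes many labels.* If $1+T/(2d^3)>\sqrt m/4$, then $T\ge d^3\log m$ for large $m$, and we are done. Otherwise, by Markov's inequality, the event $A=\{\theta_y\in\mathcal L,\ |\mathcal L|\le\sqrt m\}$ has $\mathbb P(A)\ge1/4$.

Define $\mathbb Q$ like $\mathbb P$, except that all items of the arms $(y,\cdot)$ have true reward $1/2$. Under $\mathbb Q$ the run is independent of $\theta_y$, so $\mathbb Q(A)\le1/\sqrt m$. The chain rule gives

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le4\sigma^2\,\mathbb E_{\mathbb P}T_y\le\frac T{16d^3}.
$$

By (5), $\frac18\log m\le T/(16d^3)+\log2$. For $m\ge2^{16}$ this gives $T\ge d^3\log m=\Omega(\varepsilon^{-3}\log\Lambda)$. ∎

### D.3 Proof of Theorem 3: Grid Search

Let the arms be the words of a code in $[m]^d$ with pairwise Hamming distance at least $d/2$. A Hamming ball of radius $d/2$ has at most $2^dm^{d/2}$ words, so a greedy choice gives $N\ge(\sqrt m/2)^d=\Lambda^{\Omega(1/\varepsilon)}$.

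Arm $(j_1,\dots,j_d)$ has $\kappa=2d$ items, in the slots $(2y-1,j_y)$ and $(2y,m+1-j_y)$ for $y\in[d]$. Now $R\le2048d^2m^d$ and $d\le\Lambda^{1/3}$. Lemma 3 gives $\log(1/\min\mu_0)=O(\Lambda^{11/12}\log\Lambda)$, which is at most $\Lambda$ for small $\varepsilon$.

**(a)** For a codeword $\theta$, set $\tau_{2y-1}=\theta_y$ and $\tau_{2y}=m+1-\theta_y$. Arm $\theta$ has no damaged items. Any other arm has one damaged item for each coordinate in which it differs from $\theta$, so at least a quarter of its items are damaged.

A policy that picks $\theta$ with probability at most $1/2$ thus returns at most

$$
\frac18-\frac\sigma{32}<\frac18-\frac\sigma{128}-\frac\sigma{64}\le\mathrm{OPT}-2\varepsilon .
$$

Each policy picks at most one arm with probability above $1/2$. So for any set of fewer than $N$ policies, some $\theta$ puts all of them below $\mathrm{OPT}-2\varepsilon$.

**(b)** For each listed $\Omega$ and each feasible integer $i\ge0$, take a minimizer of $\Omega$ subject to $\langle\mu,r\rangle\ge i\varepsilon$. This gives at most $1+1/\varepsilon$ policies per regularizer, none depending on the error.

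For every $\mu$, one of them has $\Omega$ no larger than $\Omega(\mu)$ and $r$-return at least $\langle\mu,r\rangle-\varepsilon$. Its true return is therefore at least the certificate of $\mu$ minus $\varepsilon$, for every $\beta$.

If the list has fewer than $N/(1+1/\varepsilon)$ regularizers, the proof of (a) gives an error under which all these policies fall below $\mathrm{OPT}-2\varepsilon$. All certificates are then below $\mathrm{OPT}-\varepsilon$. Finally, $N/(1+1/\varepsilon)=\Lambda^{\Omega(1/\varepsilon)}$. ∎

## E Proof of Theorem 4: Policy Regularizers

Let $d$ be the largest even integer with $1/(256d^2)\ge\varepsilon$, and let $1-\gamma=1/(256d^2)$.

Choose subsets $S_1,\dots,S_N$ of $[d]$, each of size $d/2$, with pairwise intersections at most $3d/8$. By Hoeffding's inequality for sampling without replacement, a random subset of size $d/2$ meets a given one in more than $3d/8$ elements with probability at most $e^{-d/16}$. A greedy choice therefore gives $N\ge e^{d/16}$.

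**The MDP.** The initial state has $N$ actions with reward zero. Action $i$ leads to an absorbing state $s_i$ with $2d$ actions, two for each $k\in[d]$.

Put $u=1/(4d)$ and $x_k=(2k-1)u$. The two actions for $k$ at $s_i$ have rewards $x_k-u$ and $x_k+u$ if $k\in S_i$. Otherwise both have reward $x_k$. All rewards lie in $[0,1/2]$. Write $\mathbb E_i$ for the uniform average over the actions of $s_i$.

In instance $j$, the true reward equals $r$ at $s_j$ and is zero everywhere else. Thus $\Delta r=r$ at each $s_i$ with $i\ne j$, and $\Delta r=0$ at $s_j$ and at the initial state.

**A valid regularizer for instance $j$.** Define the convex function

$$
\psi(x)=a\,x+\frac1d\sum_{k\in S_j}(x-x_k)_+ .
$$

It is differentiable at every reward of $s_j$. The sum contributes a slope between $0$ and $1/2$, so we can choose $a\in[1/2,1]$ with $\mathbb E_j\psi'(r)=1$. Then $0\le\psi\le3/4$ on $[0,1/2]$.

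Spreading the two rewards for $k$ raises their mean value of $\psi$ by $u/(2d)$ if $k\in S_j$, and leaves it unchanged otherwise. With $\bar\psi=\frac1d\sum_k\psi(x_k)$, this gives

$$
\mathbb E_i\psi(r)=\bar\psi+\frac{|S_i\cap S_j|}{8d^3}.
$$

Let $\zeta=\bar\psi+3/(64d^2)$. Then $\mathbb E_i\psi(r)\le\zeta$ for $i\ne j$, while $\mathbb E_j\psi(r)=\zeta+1/(64d^2)$. In particular $0\le\zeta\le3/4$. Define

$$
f(w)=\zeta+\max_{x\in[0,1/2]}\big(wx-\psi(x)\big).
$$

This function is convex, and $f^*\le\psi-\zeta$ on $[0,1/2]$. Hence $\mathbb E_if^*(r)\le0$ for $i\ne j$, and $f^*(0)\le0$. So $f$ is valid in instance $j$.

**Its certificate.** Consider the policy that moves to $s_j$ and there uses the density $\pi/\pi_0=\psi'(r)$. Its regularized reward per step at $s_j$ is

$$
\mathbb E_j\big[\psi'(r)\,r-f(\psi'(r))\big]=\mathbb E_j\psi(r)-\zeta=\frac1{64d^2}.
$$

Since $f(w)\le\zeta+w/2$, its penalty at the initial state is at most $5/4$. Its regularized objective is therefore at least

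$$
\frac\gamma{64d^2}-\frac54(1-\gamma)\ \ge\ \frac1{128d^2}.
$$

**The search.** A successful learner must earn at least $1/(128d^2)-\varepsilon\ge1/(256d^2)$. True rewards are at most $1/2$ at $s_j$ and zero elsewhere, so its policy must pick action $j$ with probability at least $1/(128d^2)$.

Couple the learner's run in instance $j$ with its run when all true rewards are zero. The two runs agree unless $s_j$ is queried. The all-zero run queries at most $T$ states, and its output gives probability at least $1/(128d^2)$ to at most $128d^2$ initial actions.

For uniformly random $j$, the success probability is thus at most $(T+128d^2)/N$. Hence

$$
T\ \ge\ \tfrac34e^{d/16}-128d^2=\exp\big(\Omega(\varepsilon^{-1/2})\big).\qquad∎
$$
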